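\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage[round]{natbib}
\allowdisplaybreaks
\newcommand{\E}{\mathbb{E}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\eps}{\varepsilon}
\newtheorem{prop}{Proposition}
\newtheorem{lemma}{Lemma}

\title{\bf Near-Minimax Posterior Contraction in Bayesian Factor Analysis for Interactions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Factor analysis for interactions (FIN) estimates the main effects and interactions of $p$ correlated exposures through a quadratic regression on latent factors. Its posterior is known to be consistent for fixed $p$. We obtain contraction rates for the exact posterior when $p$ grows, possibly much faster than the sample size $n$, without sparsity. If the factors have strength at least $\theta\ge 0$, the rate for the normalized squared error of the main effects and interactions is $p\log(np)/\{n(1+\theta)\}$. This is minimax up to the logarithm. The original FIN prior attains it when $p\log(np)=o(n)$, including over-fitted and non-identified models. In higher dimensions the original prior can shrink all interactions to zero even though they are estimable. Student $t$ priors on the latent regression coefficients remove this failure and attain the rate in high dimensions as well. A prior on the number of factors makes the result adaptive.
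\end{abstract}

\section{Introduction}

A regression with all pairwise interactions among $p$ predictors has of order $p^2$ coefficients. For mixtures of chemical exposures the predictors are strongly correlated, and there is little reason to expect most coefficients to vanish. \citet{FD} introduced FIN for this setting. The exposures follow a Gaussian factor model and the outcome is quadratic in the same factors, so the induced regression on the exposures is quadratic, dense and of low rank.

The available theory is qualitative. Proposition 3 of \citet{FD} concerns Kullback--Leibler support and leads to weak posterior consistency when $p$ is fixed and the fitted number of factors is at least the true number. \citet{TS} recently proposed ordered shrinkage priors for the same likelihood. They prove consistency of the induced coefficients and allow infinitely many factors, again for fixed $p$ and without a rate. Neither result says how many exposures can be included, or how correlation among them affects accuracy.

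Rates are known for related problems. \citet{Pati} and \citet{Ohn} study high-dimensional covariance matrices with sparse loadings. \citet{FJS} and \citet{CZD} estimate the factors first and analyze the resulting approximate posteriors. \citet{Bing} give frequentist prediction bounds for linear factor regression. Exact posteriors with dense loadings present a further difficulty: \citet{ML} showed that independent priors can inflate the loadings when each factor affects more than $n$ variables, although their directions can still be learned.

We determine the posterior contraction rate of the induced main effects and interactions in terms of $n$, $p$ and the factor strength, and give a minimax lower bound that matches it up to one logarithm. To our knowledge these are the first rates for FIN. For pervasive factors the squared rate is $\log(np)/n$, even when $p\gg n$. The usual argument of \citet{GGV}, applied to the joint density, pays for every loading and only reaches $p\log(np)/n$. We instead treat the posterior given the exposures as a prior for the outcome model. We show that it recovers the factors up to an invertible linear map, which may be far from a rotation. The outcome model can absorb this map if the prior on its coefficients has heavy enough tails.

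\textit{Section 2} recalls the model and priors. \textit{Section 3} states the results and \textit{Section 4} discusses their scope. All proofs are in the \textit{Appendix}.

\section{Model}

\subsection{Model and Induced Regression}

For $i=1,\dots,n$, the exposures $X_i\in\mathbb R^p$ and the outcome $y_i$ satisfy
\begin{equation}\label{model}
\begin{aligned}
y_i&=\omega^T\eta_i+\eta_i^T\Omega\eta_i+\epsilon_{y,i}, &\quad \epsilon_{y,i}&\sim N(0,\sigma^2),\\
X_i&=\Lambda\eta_i+\epsilon_i, & \epsilon_i&\sim N_p(0,\Psi),\qquad \eta_i\sim N_k(0,I),
\end{aligned}
\end{equation}
where all factors and errors are independent, $\Omega$ is symmetric and $\Psi=\operatorname{diag}(\psi_1,\dots,\psi_p)$. Write $\lambda_j^T$ for row $j$ of $\Lambda$, $\gamma=(\omega,\Omega)$, $\Theta=(\Lambda,\Psi,\gamma,\sigma^2)$, and $P_\Theta$ for the law of $(X_i,y_i)$. The data are the $n\times p$ matrix $X$ and the vector $y$. Put
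\[
\Sigma=\Lambda\Lambda^T+\Psi,\qquad V=(I+\Lambda^T\Psi^{-1}\Lambda)^{-1},\qquad A=V\Lambda^T\Psi^{-1}.
\]
Then $\eta_i\mid X_i\sim N(AX_i,V)$. As in Proposition 1 of \citet{FD}, it follows that
\[
\E(y_i\mid X_i)=\alpha+\beta_X^TX_i+X_i^T\Omega_XX_i,\qquad
\alpha=\tr(\Omega V),\quad \beta_X=A^T\omega,\quad \Omega_X=A^T\Omega A .
\]

\subsection{Priors}

Under the prior $\Pi$, the blocks $\Lambda,\Psi,\gamma,\sigma^2$ are independent. We keep the choices of \citet{FD} for the variances and loadings. Thus $\sigma^2,\psi_1,\dots,\psi_p$ are independent Inverse-Gamma$(\frac12,\frac12)$, and each row of $\Lambda$ has the Dirichlet--Laplace prior of \citet{BPPD} with fixed $a>0$. Equivalently, the loadings are independent Laplace variables with independent Gamma scales of shape $a$ and rate $1/2$. Their common density is
\begin{equation}\label{dl}
f(x)\propto |x|^{(a-1)/2}\,\mathcal K_{1-a}\big(\sqrt{2|x|}\big),
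\end{equation}
where $\mathcal K$ is the modified Bessel function of the second kind. The mixture representation shows that $f$ is positive and decreasing in $|x|$, and that $\int e^{\sqrt{|x|}/2}f(x)\,dx<\infty$.

The free entries of $\gamma$ are independent and centered, with fixed hyperparameters. Under the \emph{Gaussian prior} they are normal; this is the original FIN prior. Under the \emph{$t$ prior} they are Student $t$. Since the $t$ distribution is a normal scale mixture, this adds only one conjugate update per entry of $\gamma$ to the FIN sampler. No parameter is truncated and no identifiability constraint is imposed.

\section{Properties of the Model}

We use $|\cdot|$, $\|\cdot\|$ and $\|\cdot\|_F$ for the Euclidean, operator and Frobenius norms. A subscript $0$ marks true values. Fix $k\ge1$ and $B\ge2$. For $\theta\ge0$, let $\mathcal C_k(\theta)$ be the set of parameters $\Theta_0$ for which the entries of $\Lambda_0,\omega_0,\Omega_0$ lie in $[-B,B]$, all error variances lie in $[1/B,B]$, and
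\[
\Lambda_0^T\Lambda_0\succeq\theta I_k .
\]
Necessarily $\theta\le B^2p$. The choice $\theta=0$ puts no condition on rank or identifiability. After padding with zeros, it includes truths with any number $k_0\le k$ of factors. The other extreme, $\theta\asymp p$, describes pervasive factors. The eigenvalues of $\Lambda_0^T\Lambda_0$ need not be of the same order.

With $W=\Sigma_0+\theta I$, define the loss
\[
\mathcal L=(\alpha-\alpha_0)^2+|W^{1/2}(\beta_X-\beta_{X,0})|^2+\|W^{1/2}(\Omega_X-\Omega_{X,0})W^{1/2}\|_F^2 .
\]
Up to a constant, $\mathcal L$ dominates
\begin{equation}\label{euclid}
(1+\theta)|\beta_X-\beta_{X,0}|^2+(1+\theta)^2\|\Omega_X-\Omega_{X,0}\|_F^2 .
\end{equation}
The weights are needed because $|\beta_{X,0}|^2\lesssim(1+\theta)^{-1}$ and $\|\Omega_{X,0}\|_F^2\lesssim(1+\theta)^{-2}$ on $\mathcal C_k(\theta)$. Since $\Omega_X-\Omega_{X,0}$ has rank at most $2k$, a multiple of $\mathcal L$ also bounds the mean squared error of the regression function at a new exposure vector.

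The dimension $p$, the strength $\theta$ and the truth may depend on $n$ arbitrarily, so the results are uniform over the class. We say that the posterior \emph{contracts at rate $\rho_n$} if $\Pi(\mathcal L>M_n\rho_n\mid X,y)\to0$ in probability for every $M_n\to\infty$. Let
\[
r_n=\frac{p\log(np)}{n(1+\theta)} .
\]
The following is our main result.

\begin{prop}\label{main}
Let $\Theta_0\in\mathcal C_k(\theta)$ and suppose that $r_n\log n\to0$.
\begin{itemize}
\item[(i)] Under the $t$ prior, the posterior contracts at rate $r_n$.
\item[(ii)] Under the Gaussian prior, it contracts at rate $r_n$ if $p\log(np)=o(n)$.
\item[(iii)] Under the Gaussian prior, it contracts at rate $\log^8(np)/n$ if $\theta\gtrsim p$ and $\log^8(np)=o(n)$.
\end{itemize}
\end{prop}

Neither prior uses $\theta$. Taking $\theta=0$ in (ii) replaces the weak consistency of \citet{FD} by the rate $p\log(np)/n$, for their prior and every $k\ge k_0$. For pervasive factors, (i) gives the rate $\log(np)/n$ whenever $\log p=o(n/\log n)$. The next result shows that no procedure can improve on $r_n$ by more than its logarithmic factor, for either term of \eqref{euclid}.

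\begin{prop}\label{lower}
Let $p\ge2k$ and $0\le\theta\le p/(2k)$. There is $c>0$, depending only on $k$, such that both
\[
\inf_{\hat\beta}\sup_{\mathcal C_k(\theta)}(1+\theta)\,\E_0|\hat\beta-\beta_{X,0}|^2
\quad\text{and}\quad
\inf_{\hat\Omega}\sup_{\mathcal C_k(\theta)}(1+\theta)^2\,\E_0\|\hat\Omega-\Omega_{X,0}\|_F^2
\]
are at least $c\min[1,\,p/\{n(1+\theta)\}]$.
\end{prop}

This is the familiar rate for estimating a principal subspace \citep{CMW}, and the proof reduces to that problem.

If $k>k_0$, \textit{Proposition \ref{main}} applies only with $\theta=0$. When only an upper bound on $k_0$ is known, the gain from strong factors can be recovered by putting a prior on $k$.

\begin{prop}\label{adapt}
Fix $\bar k$. Give $k\in\{1,\dots,\bar k\}$ prior probability proportional to $\exp\{-bkp\log(np)\}$, where $b$ is a sufficiently large constant, and use the $t$ prior given $k$. If $\Theta_0\in\mathcal C_{k_0}(\theta)$ for some $1\le k_0\le\bar k$ and $r_n\log n\to0$, then the posterior contracts at rate $r_n$.
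\end{prop}

Finally, part (i) of \textit{Proposition \ref{main}} is false for the Gaussian prior.

\begin{prop}\label{fail}
Let $k=1$, $\Theta_0\in\mathcal C_1(\theta)$, $|\Lambda_0|^2=\theta$ and $|\Omega_0|\ge1/B$. Suppose that $r_n\log n\to0$, $p/n\to\infty$ and $\theta=o(p/\sqrt n)$. Under the Gaussian prior, for every $c>0$,
\[
\Pi\big(\|\Omega_X\|_F>c\,\|\Omega_{X,0}\|_F\mid X,y\big)\to0\quad\text{in probability.}
\]
\end{prop}

For example, take $p=n^2$ and $\theta=n^{5/4}$. The original posterior then loses the whole interaction matrix, whereas the $t$ prior gives the rate $n^{-1/4}\log n$. The cause is the inflation of loadings described by \citet{ML}. The posterior forces $|\Lambda|^2\gtrsim p$, so $|\Omega|$ must be at least of order $p/\theta$ to compensate. A Gaussian prior charges $(p/\theta)^2$ for this on the log scale, while the outcomes contribute only order $n$.

\section{Discussion}

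The exact FIN posterior can estimate a dense interaction matrix at a near-minimax rate with far more exposures than subjects. This does not require it to estimate the scale of the loadings correctly. It suffices that the prior on the latent regression can absorb the error in scale, which supports using $t$ priors for $\omega$ and $\Omega$ by default.

We have assumed that the model is correct and that the number of factors is bounded. One logarithm separates the upper and lower bounds, and the exponent $8$ in part (iii) is not optimized. The lower bound concerns the coefficients; prediction alone may admit a faster rate for intermediate $\theta$. We leave open the behavior of a fixed over-fitted model when $p\gtrsim n$, and the frequentist coverage of credible intervals.

\section*{Appendix}

\subsection*{A.1 Conventions and Standard Tools}

Write $N=np$, $L=\log N$, $\eps^2=pL/n$ and $r=r_n=\eps^2/(1+\theta)$. Let $|\gamma|^2=|\omega|^2+\|\Omega\|_F^2$ and $g_\gamma(u)=\omega^Tu+u^T\Omega u$. Positive constants $c,C$, and those implicit in $\lesssim$, do not depend on $n$ and may change from line to line. Statements hold for large $n$, and ``whp'' means with probability tending to one under the truth. Since $\theta\lesssim p$, we have $L\lesssim nr=o(n)$.

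By passing to subsequences it suffices to treat three cases:
\[
\text{(A) } \theta\lesssim1,\ \eps\to0;\qquad
\text{(B) } \theta\to\infty,\ \eps\to0;\qquad
\text{(C) } \theta\to\infty,\ \eps\gtrsim1 .
\]
In case (C),
\begin{equation}\label{caseC}
(n+p)L=o(n\theta).
\end{equation}
Indeed $pL/(n\theta)\lesssim r$, and if $p<n$ then $L/\theta\lesssim r\log n$.

\begin{lemma}\label{basic}
Let data have density $q_0$, let $\mu$ be a prior on positive densities $q$, and put $Z=\int(q/q_0)\,d\mu$.
\begin{itemize}
\item[(a)] If a probability measure $\nu$ satisfies $d\nu/d\mu\le e^{t}$, then $\E_0(-\log Z-t)_+\le1+\int\KL(q_0,q)\,d\nu$.
\item[(b)] For a set $\mathcal S$ and a test $\tau$, $\E_0\{(1-\tau)\int_{\mathcal S}(q/q_0)\,d\mu\}\le\mu(\mathcal S)\sup_{q\in\mathcal S}\E_q(1-\tau)$.
\end{itemize}
\end{lemma}

\begin{proof}
Part (a) follows from Jensen's inequality and $\E_0\log_+(q/q_0)\le1$. Part (b) is Fubini's theorem.
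\end{proof}

Let $s(x)=(x-1-\log x)/2$. Revealing $\eta_i$ can only increase divergence, so
\begin{equation}\label{kl}
\KL(P_\Theta,P_{\Theta'})\le\sum_j\Big\{s\Big(\frac{\psi_j}{\psi'_j}\Big)+\frac{|\lambda_j-\lambda_j'|^2}{2\psi_j'}\Big\}+s\Big(\frac{\sigma^2}{\sigma'^2}\Big)+\frac{C|\gamma-\gamma'|^2}{\sigma'^2}.
\end{equation}
The box in which all entries of $\Theta$ are within $1/N$ of the truth has prior mass at least $e^{-CpL}$, and $n\KL(P_{\Theta_0},P_\Theta)\lesssim1$ on it. By Lemma \ref{basic}(a), whether the data are $(X,y)$ or $X$ alone,
\begin{equation}\label{evid}
Z\ge e^{-CpL}\quad\text{whp}.
\end{equation}
Consequently, for $C'$ large, the posterior whp gives probability at most $e^{-2pL}$ to any given set of prior mass at most $e^{-C'pL}$. The same holds for the set where the likelihood ratio is below $e^{-C'pL}$. In particular, this bound applies to the complement of the sieve
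\begin{equation}\label{sieve}
\sum_{j,l}|\lambda_{jl}|^{1/2}\le CpL,\qquad N^{-2}\le\sigma^2,\psi_1,\dots,\psi_p\le e^{CpL},\qquad|\gamma|\le e^{CpL},
\end{equation}
when $C$ is large, under either prior.

Write $X=H_0\Lambda_0^T+E$, where the rows of $H_0$ and $E$ are the true factors and errors. Let $X^{(j)}$ and $E_j$ be the columns of $X$ and $E$. Bernstein's inequality and the usual norm bound for Gaussian matrices show that the following event holds whp:
\begin{equation}\label{event}
\begin{gathered}
\|E\|^2\le C(n+p),\ \text{ and every entry of } n^{-1}[H_0,E]^T[H_0,E]\\
\text{is within } C\sqrt{L/n}\text{ of its expectation.}
\end{gathered}
\end{equation}

\subsection*{A.2 Contraction without Conditions on Factor Strength}

The next lemma reads the coefficients from moments, as in \citet{WJZ} and \citet{TS}. Hypercontractivity makes this step Lipschitz in the Hellinger distance $d_H$, with a constant free of $p$. Put $S=\Sigma_0^{-1/2}\Sigma\Sigma_0^{-1/2}$.

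\begin{lemma}\label{hell}
If $\eps\to0$, then $\Pi(\|S-I\|_F>C\eps\mid X)\le e^{-pL}$ whp. In case (A), also $\Pi(\mathcal L>C\eps^2\mid X,y)\le e^{-pL}$ whp.
\end{lemma}

\begin{proof}
Place a grid of mesh $N^{-3}$ on $\Lambda$, $\gamma$ and the log variances. By \eqref{kl}, it gives a Hellinger $\eps$-net of the sieve \eqref{sieve} with at most $e^{CpL}$ points. A Hellinger ball of radius $t/2$ whose center is at distance $t$ from the truth can be tested with both errors at most $e^{-cnt^2}$ \citep[Section 7]{GGV}. Take the maximum of these tests over the net points at distance at least a large multiple of $\eps$. Then Lemma \ref{basic}(b) and \eqref{evid} show that $d_H>C\eps$ has posterior probability at most $e^{-pL}$ whp. This applies to the joint law given $(X,y)$, and to the law of the exposures given $X$.

A polynomial $h$ of degree at most four in jointly Gaussian variables satisfies $\E h^4\le9^4(\E h^2)^2$ \citep[Chapter 5]{Janson}. Suppose $h(X_1,y_1)$ is such a polynomial in the factors and errors under both $\Theta$ and $\Theta_0$. By Cauchy--Schwarz,
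\[
|\E_\Theta h-\E_0h|\lesssim d_H\,(\E_\Theta h^2+\E_0h^2)^{1/2}.
\]
The same inequality for $h^2$ gives $|\E_\Theta h^2-\E_0h^2|\lesssim d_H(\E_\Theta h^2+\E_0h^2)$. For small $d_H$ we therefore have $|\E_\Theta h-\E_0h|\lesssim d_H(\E_0h^2)^{1/2}$.

Let $\xi=\Sigma_0^{-1/2}X_1$, $\bar\beta=\Sigma_0^{1/2}\beta_X$, $Q=\Sigma_0^{1/2}\Omega_X\Sigma_0^{1/2}$ and $m=\E_\Theta y_1=\alpha+\tr(QS)$. For a unit vector $u$ and a symmetric $U$ with $\|U\|_F=1$, take for $h$ the functions
\[
\xi^TU\xi-\tr U,\qquad y_1,\qquad y_1u^T\xi,\qquad y_1(\xi^TU\xi-\tr U).
\]
Each has $\E_0h^2\lesssim1$. Their means under $\Theta$ are
\[
\langle U,S-I\rangle,\qquad m,\qquad u^TS\bar\beta,\qquad\langle U,2SQS+m(S-I)\rangle .
\]
The first gives $\|S-I\|_F\lesssim d_H$ and uses only the exposures. Since $m_0$, $|\bar\beta_0|$ and $\|Q_0\|_F$ are bounded, the others give $|m-m_0|+|\bar\beta-\bar\beta_0|+\|Q-Q_0\|_F\lesssim d_H$. As $Q-Q_0$ has rank at most $2k$, also $|\alpha-\alpha_0|\lesssim d_H$. Finally, $W\preceq C\Sigma_0$ in case (A).
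\end{proof}

\subsection*{A.3 The Posterior Given the Exposures}

Here and in Section A.4 we are in case (B) or (C), so $r\asymp\eps^2/\theta$. Define
\begin{gather*}
\kappa=\KL\{N(0,\Sigma_0),N(0,\Sigma)\},\qquad\Gamma=\Sigma_0^{1/2}\Sigma^{-1}\Sigma_0^{1/2},\\
D=\Sigma^{-1}-\Sigma_0^{-1},\qquad\Delta=\Psi^{-1}-\Psi_0^{-1},\qquad
F=\Psi^{-1}-\Sigma^{-1}=\Psi^{-1}\Lambda V\Lambda^T\Psi^{-1}.
\end{gather*}
Then $F-F_0=\Delta-D$, $0\preceq F\preceq\Psi^{-1}$, and $F$ has rank at most $k$. If $\min_j\psi_j\gtrsim1$, then
\begin{equation}\label{matrix}
\begin{gathered}
\|D\|_F+\|D\Lambda_0\|_F\lesssim\sqrt\kappa,\qquad\|\Delta\|_F\lesssim1+\sqrt\kappa,\\
\|\Lambda_0^TD\Lambda_0\|_F\le\|\Gamma-I\|_F\lesssim\sqrt\kappa+\kappa .
\end{gathered}
\end{equation}
To see this, use $x-1-\log x\ge(\sqrt x-1)^2$ to get $\|\Gamma^{1/2}-I\|_F^2\le2\kappa$. Next,
\[
D\Sigma_0^{1/2}=\Sigma_0^{-1/2}(\Gamma^{1/2}+I)(\Gamma^{1/2}-I),\qquad
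\|\Sigma_0^{-1/2}\Gamma^{1/2}\|^2=\|\Sigma^{-1}\|\lesssim1 .
\]
Together with $\|\Sigma_0^{-1}\|\le B$, $\|\Sigma_0^{-1/2}\Lambda_0\|\le1$ and $\|F-F_0\|_F\lesssim1$, these give \eqref{matrix}.

For a large constant $C_1$, define the deterministic set
\[
G=\Big\{(\Lambda,\Psi):\ \kappa\le C_1\eps^2,\quad\min_j\psi_j\ge1/C_1,\quad\sum_{j,l}|\lambda_{jl}|^{1/2}\le C_1pL\Big\}.
\]

\begin{lemma}\label{local}
Whp, $\Pi(G^c\mid X)\le e^{-c\min(n,pL)}$.
\end{lemma}

\begin{proof}
The last condition in $G$ is part of \eqref{sieve}.

\emph{Case (B).} By Lemma \ref{hell} we may assume $\|S-I\|_F\lesssim\eps$. Then $\kappa\lesssim\eps^2$ and $\Sigma_0/2\preceq\Sigma\preceq2\Sigma_0$. In particular $\psi_j+|\lambda_j|^2\lesssim1$ for every $j$, and Weyl's inequality gives
\begin{equation}\label{rankB}
\Lambda^T\Lambda\succeq(\theta/2-C)I .
\end{equation}
The conditional variance of exposure $j$ given the others is at least the smallest eigenvalue of $\Sigma$. Hence
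\[
\frac1{2B}\le\psi_j+\lambda_j^T\Big(I+\sum_{j'\ne j}\lambda_{j'}\lambda_{j'}^T/\psi_{j'}\Big)^{-1}\lambda_j\le\psi_j+C/\theta,
\]
which bounds $\psi_j$ from below.

\emph{Case (C), the residual variances.} Include the $n\times k$ matrix $H$ of factors in the posterior. Let $q$ be the density of $X$ given $(H,\Lambda,\Psi)$, and let $q_0$ correspond to $(H_0,\Lambda_0,\Psi_0)$. When $\|H_0\|_F^2\lesssim n$, the box of radius $1/N$ around this triple has prior mass at least $e^{-C(n+p)L}$, and $\KL(q_0,q)\lesssim1$ on it. Apply Lemma \ref{basic} conditionally on $H_0$. Whp, outside a set of posterior probability $e^{-(n+p)L}$,
\begin{equation}\label{aug}
\min_j\psi_j\ge N^{-2},\qquad\|H\|_F\le N,\qquad-2\log(q/q_0)=\sum_j\ell_j\le C(n+p)L,
\end{equation}
where $\ell_j=n\log(\psi_j/\psi_{0j})+|X^{(j)}-H\lambda_j|^2/\psi_j-|E_j|^2/\psi_{0j}$.

Assume \eqref{event} and \eqref{aug}. Let $P_H$ project onto the columns of $H$, and let $\bar P$ project onto those of $[H,H_0]$. Put
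\[
d_j=|(I-P_H)X^{(j)}|,\qquad w_j=|(I-P_H)H_0\lambda_{0j}|^2,\qquad e_j=|\bar PE_j|^2 .
\]
Then $d_j^2+w_j\lesssim n$ and $|E_j|^2\asymp n$. Any $k+1$ columns of $X$ have smallest squared singular value at least $n/(2B)$. Since $H$ has rank at most $k$, at most $k$ indices satisfy $d_j^2<n/\{2B(k+1)\}$. For these indices we use $\ell_j\ge w_j-CnL$, which follows from $\psi_j\ge N^{-2}$.

For the other indices, minimizing over $\lambda_j$ and $\psi_j$ gives
\[
\ell_j\ge n\log\frac{d_j^2}{|E_j|^2}-2n\,s\Big(\frac{|E_j|^2}{n\psi_{0j}}\Big)\ge n\log\frac{d_j^2}{|E_j|^2}-CL .
\]
Orthogonal decomposition gives
\[
d_j^2=|E_j|^2-e_j+|(I-P_H)(H_0\lambda_{0j}+\bar PE_j)|^2\ge|E_j|^2+w_j/2-2e_j .
\]
The ratio $d_j^2/|E_j|^2$ lies in a fixed compact subset of $(0,\infty)$, on which $\log x\ge c(x-1)_+-C(1-x)_+$. Thus $\ell_j\ge cw_j-Ce_j-CL$. Summing over all $j$ and using $\sum_je_j\le2k\|E\|^2$, we obtain
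\begin{equation}\label{rankC}
\theta\|(I-P_H)H_0\|_F^2\le\sum_jw_j\lesssim(n+p)L .
\end{equation}
By \eqref{caseC} and \eqref{event}, $H$ has rank $k$ and $\|P_H-P_{H_0}\|=o(1)$. It follows that, for \emph{every} $j$,
\begin{equation}\label{dj}
d_j\ge|(I-P_{H_0})E_j|-o(1)|X^{(j)}|\ge\sqrt{n/(2B)} .
\end{equation}
Given $H$, $\Lambda$ and $X$, the variance $\psi_j$ is distributed as $(1+|X^{(j)}-H\lambda_j|^2)/\chi^2_{n+1}$. So the posterior probability that \eqref{dj} holds for all $j$ and $\min_j\psi_j<1/(8B)$ is at most $p\Pr(\chi^2_{n+1}>4n)\le e^{-cn}$.

\emph{Case (C), the divergence.} We may now assume $\min_j\psi_j\ge1/(8B)$. By \eqref{evid}, we may also assume that the log likelihood ratio of $X$, with $H$ integrated out, is at least $-CpL$. This means that
\[
2\kappa+\langle D,X^TX/n-\Sigma_0\rangle\le C\eps^2 .
\]
The inner product equals
\[
\langle\Lambda_0^TD\Lambda_0,H_0^TH_0/n-I\rangle+2\langle D\Lambda_0,E^TH_0/n\rangle+\langle\Delta+(F_0-F),E^TE/n-\Psi_0\rangle .
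\]
By \eqref{event} and \eqref{matrix}, the first two terms are $o(1)(1+\kappa)$ and $O(\eps\sqrt\kappa)$. The diagonal matrix $\Delta$ contributes $O\{\eps(1+\sqrt\kappa)\}$. The matrix $F_0-F$ has bounded nuclear norm and contributes $O(1+p/n)$. Since $\eps\gtrsim1$, we conclude that $\kappa\lesssim\eps^2$.
\end{proof}

\subsection*{A.4 Aligning the Factors}

As is usual for large factor models \citep{Bai}, we compare factors up to an invertible matrix. Set
\[
K=(\Lambda_0^T\Psi_0^{-1}\Lambda_0)^{-1},\qquad R=K\Lambda_0^T\Psi^{-1}\Lambda,\qquad\delta=RA-A_0,\qquad\tilde V=RVR^T .
\]
We have $\|K\|\lesssim1/\theta$, $\|K^{1/2}\Lambda_0^T\|\lesssim1$ and $K/2\preceq V_0\preceq K$.

\begin{lemma}\label{align}
Uniformly on $G$, the matrix $R$ is invertible and:
\begin{itemize}
\item[(a)] $\|\Delta\|_F\lesssim\eps$, $\|\delta W^{1/2}\|_F^2\lesssim r$ and $\|A_0W^{1/2}\|\lesssim1$;
\item[(b)] $\|V_0^{-1/2}\tilde VV_0^{-1/2}-I\|\lesssim\sqrt r$;
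\item[(c)] $\|R^{-1}\|^2\lesssim p$ and $\|R\|\lesssim(pL)^2$. Moreover, $\|R\|\lesssim1$ in case (B), and $\|R\|\lesssim L^2$ if $\theta\gtrsim p$.
\end{itemize}
\end{lemma}

\begin{proof}
(a) In case (C), the bound on $\Delta$ follows from \eqref{matrix}. In case (B), let $P$ project onto the range of $F_0$, which is the range of $\Psi_0^{-1}\Lambda_0$. The rows of $\Lambda_0$ are bounded, so $\max_jP_{jj}\lesssim1/\theta$. By \eqref{matrix},
\[
t:=\|(F-F_0)P\|_F\lesssim\theta^{-1/2}\|\Delta\|_F+\eps=o(1).
\]
The $k$ nonzero eigenvalues of $F_0$ are at least $1/(2B)$. Hence $PFP$ has a bounded inverse on the range of $P$. Since $F$ has rank at most $k$, its Schur complement vanishes:
\[
P^\perp FP^\perp=P^\perp FP\,(PFP)^{-1}PFP^\perp,\qquad P^\perp=I-P .
\]
Thus $\|F-F_0\|_F\lesssim t+t^2\lesssim t$. This gives $\|\Delta\|_F\lesssim\eps+\theta^{-1/2}\|\Delta\|_F$, and so $\|\Delta\|_F\lesssim\eps$. In both cases, bounded rows also give $\|\Delta\Lambda_0\|_F\lesssim\eps$.

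The definition of $R$ gives $RA=K\Lambda_0^TF$ and $\tilde V=K\Lambda_0^TF\Lambda_0K$, and $R=I$ at the truth. Therefore
\begin{equation}\label{ident}
\delta=K\Lambda_0^T(\Delta-D),\qquad\tilde V-V_0=K\Lambda_0^T(\Delta-D)\Lambda_0K .
\end{equation}
By \eqref{matrix},
\[
\|\delta\|_F\lesssim\eps/\theta\asymp\sqrt{r/\theta},\qquad
\|\delta\Lambda_0\|_F\lesssim\eps/\sqrt\theta+(\eps+\eps^2)/\theta\lesssim\sqrt r .
\]
These bound $\delta W^{1/2}$. For $A_0$, use $A_0\Sigma_0A_0^T=I-V_0$ and $A_0\Psi_0A_0^T\preceq K$.

(b) By \eqref{ident}, $\|K^{-1/2}(\tilde V-V_0)K^{-1/2}\|\lesssim\eps/\sqrt\theta+(\eps+\eps^2)/\theta\lesssim\sqrt r$. Now use $V_0\succeq K/2$. In particular $\tilde V$, and hence $R$, is invertible.

(c) We have $RR^T\succeq\tilde V\succeq V_0/2\succeq(c/p)I$, and $\|R\|\lesssim\|\Lambda\|_F\lesssim(pL)^2$. In case (B), $\Sigma\preceq2\Sigma_0$ on $G$. The matrix $J=K\Lambda_0^T\Psi^{-1}$ is bounded, and so is $J\Lambda_0=I+K\Lambda_0^T\Delta\Lambda_0$. Thus $RR^T\preceq2J\Sigma_0J^T\preceq CI$.

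Suppose $\theta\gtrsim p$, and put $U=(RA)^T\tilde V^{-1}$. Then $\Psi^{-1}\Lambda=UR$. Since $\Psi_0^{-1}\Lambda_0=A_0^TV_0^{-1}$, parts (a) and (b) give $\|U-\Psi_0^{-1}\Lambda_0\|\lesssim\sqrt{rp}$. Discard the rows with $\sum_l|\lambda_{jl}|^{1/2}>C_2L$, of which there are at most $C_1p/C_2$. For $C_2$ large, the remaining rows of $\Psi_0^{-1}\Lambda_0$, and hence of $U$, form a matrix with smallest singular value at least $c\sqrt p$. The same rows of $\Psi^{-1}\Lambda$ have Frobenius norm at most $C\sqrt p\,L^2$. Therefore $\|R\|\lesssim L^2$.
\end{proof}

Because the outcome is quadratic in the factors, we also need a fourth moment of $\delta X_i$. Here $\delta$ is drawn from a posterior that depends on $X_i$. We handle the dependence by leaving out one observation, a standard device that \citet{SS} apply to posteriors in generalized linear models. Let $\Pi_G$ be the prior of $(\Lambda,\Psi)$ conditioned on $G$. Write $\bar\E$ for expectation when $X$ has its true law and then $(\Lambda,\Psi)\sim\Pi_G(\cdot\mid X)$.

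\begin{lemma}\label{loo}
For each $i$, $\bar\E|\delta X_i|^4\lesssim r^2$.
\end{lemma}

\begin{proof}
Let $M=M(\Lambda,\Psi)$ be a $k\times p$ matrix with $\|M\Sigma M^T\|\le v$ on $G$. We first show that
\begin{equation}\label{looineq}
\bar\E|MX_i|^4\lesssim v^2(1+\eps^2)^2 .
\end{equation}
Let $\nu$ be the posterior under $\Pi_G$ given the other rows of $X$. Let $\ell$ be the density ratio of $N(0,\Sigma)$ to $N(0,\Sigma_0)$, and put $m=\int\ell(X_i)\,d\nu$. Then $\Pi_G(\cdot\mid X)$ has density $\ell(X_i)/m$ with respect to $\nu$, and $X_i$ is independent of $\nu$. Splitting on the event $m<e^{-t}$ and changing measure gives, for $t>0$,
\[
\bar\E\,1\{|MX_i|^2>8vt\}\le\Pr(m<e^{-t})+e^t\Pr(\chi^2_k>8t)\le\Pr(m<e^{-t})+Ce^{-t}.
\]
For fixed $(\Lambda,\Psi)$, the variable $-\log\ell(X_i)$ has mean $\kappa$ and variance $\|\Gamma-I\|_F^2/2$. Jensen's inequality and \eqref{matrix} then give $\E_0(-\log m)_+^2\lesssim(1+\eps^2)^2$. Integrating the tail bound against $t\,dt$ proves \eqref{looineq}.

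In case (B), take $M=\delta$. Since $\Sigma\preceq2\Sigma_0$, Lemma \ref{align}(a) allows $v\lesssim r$, and we are done. In case (C), write
\[
\delta=K\Lambda_0^T\Delta-K\Lambda_0^T\Sigma^{-1}+K\Lambda_0^T\Sigma_0^{-1}.
\]
For the first term, Cauchy--Schwarz gives $|K\Lambda_0^T\Delta X_i|^2\le C\eps^2\sum_jX_{ij}^2|K\lambda_{0j}|^2$. As $\sum_j|K\lambda_{0j}|^2\lesssim1/\theta$ and $\E_0X_{ij}^4\lesssim1$, this term contributes $O(r^2)$. For the second term, \eqref{matrix} allows $v\lesssim\eps^2/\theta^2$ in \eqref{looineq}, so it contributes $O(r^4)$. The third matrix is deterministic and contributes $O(\theta^{-4})=O(r^4)$.
\end{proof}

\subsection*{A.5 Proofs of the Propositions}

\begin{proof}[Proof of Proposition \ref{main}]
Case (A) is Lemma \ref{hell}, so consider cases (B) and (C). Put $\rho=r$ for parts (i) and (ii), and $\rho=L^8/n$ for part (iii). Part (ii) concerns only case (B). Part (iii) follows from part (ii) unless we are in case (C). In each remaining situation,
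\begin{equation}\label{rho}
r\lesssim\rho,\qquad L\lesssim n\rho=o\{\min(n,pL)\}.
\end{equation}
We may assume $M_n\rho\to0$.

For $(\Lambda,\Psi)\in G$, define $\tilde\gamma=(\tilde\omega,\tilde\Omega)=(R^{-T}\omega,R^{-T}\Omega R^{-1})$. Given $X$ and $\Theta$, the outcomes are independent, with
\begin{equation}\label{cond}
y_i=g_{\tilde\gamma}(u_i)+\epsilon_{y,i},\qquad u_i\sim N(v_i+\delta X_i,\tilde V),\qquad v_i=A_0X_i .
\end{equation}
The full posterior is the posterior in the conditional model for $y$ given $X$, under the prior
\[
\mu=\Pi(d\Lambda,d\Psi\mid X)\,\Pi(d\gamma,d\sigma^2).
\]
Let $Z_y$ be the corresponding normalizing constant in Lemma \ref{basic}.

\emph{Step 1: the normalizing constant.} Define $\nu$ by drawing $(\Lambda,\Psi)$ from $\Pi_G(\cdot\mid X)$, and then drawing $(\gamma,\sigma^2)$ from its prior conditioned on
\[
|\tilde\gamma-\gamma_0|\le1/n,\qquad|\sigma^2-\sigma_0^2|\le1/n .
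\]
By Lemma \ref{align}(c), the allowed values of $\gamma$ include a ball of radius $c/N$ whose center has norm $O(1+\|R\|^2)$. The conditioning event therefore has probability at least $e^{-CL}$ under the $t$ prior, and at least $e^{-C(L+\|R\|^4)}$ under the Gaussian prior. By Lemmas \ref{local} and \ref{align}(c), $d\nu/d\mu\le e^{Cn\rho}$ whp in all three parts.

Couple the true and fitted factors using one standard normal vector $z$:
\[
u_0=v_i+V_0^{1/2}z,\qquad u=v_i+\delta X_i+V_0^{1/2}(V_0^{-1/2}\tilde VV_0^{-1/2})^{1/2}z .
\]
By joint convexity, on the support of $\nu$ the divergence from the true to the fitted law of $y_i$ given $X_i$ is at most
\[
Cn^{-2}+C\,\E_z\{g_{\tilde\gamma}(u)-g_{\gamma_0}(u_0)\}^2 .
\]
Moreover,
\[
|g_{\tilde\gamma}(u)-g_{\gamma_0}(u_0)|\lesssim|u-u_0|(1+|u_0|+|u-u_0|)+n^{-1}(1+|u_0|^2).
\]
Marginally $u_0\sim N(0,I)$, and Lemmas \ref{align}(b) and \ref{loo} give $\bar\E\,\E_z|u-u_0|^4\lesssim r^2$. By Cauchy--Schwarz, the divergence averaged over $\nu$ and $X$ is $O(r)$ for each $i$. Lemma \ref{basic}(a) and Markov's inequality yield
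\begin{equation}\label{Zy}
(-\log Z_y)_+=O_P(n\rho).
\end{equation}
Combining \eqref{rho}, \eqref{Zy}, Lemma \ref{local} and Lemma \ref{basic}(b) with $\tau=0$, we get $\Pi(G^c\mid X,y)\to0$ in probability.

\emph{Step 2: a single test for all of $G$.} Let $\phi_i=(v_i,v_iv_i^T)1\{|v_i|\le1\}$, viewed as a vector in the same Euclidean space as $\gamma$. Put $T=n^{-1}\sum_i\phi_iy_i$. The $v_i$ are independent $N(0,I-V_0)$ with $V_0\to0$, and distinct monomials are linearly independent on the unit ball. Hence $n^{-1}\sum_i\phi_i\phi_i^T\succeq cI$ whp. On the event \eqref{event}, uniformly over $G$,
\begin{equation}\label{insample}
\frac1n\sum_i|\delta X_i|^2\lesssim\|\delta\Lambda_0\|_F^2+\frac{n+p}{n}\|\delta\|_F^2\lesssim r .
\end{equation}
Fix an $X$ with these two properties. Expectations of $T$ and $y_i$ in this step are conditional on $X$.

Let $t=|\tilde\gamma-\gamma_0|$. If $|v_i|\le1$, then \eqref{cond} and Lemma \ref{align}(b) give
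\[
\E_\Theta y_i-\E_0y_i=\langle\tilde\gamma-\gamma_0,\phi_i\rangle+O\big\{(1+t)(|\delta X_i|+|\delta X_i|^2+\sqrt r)+t/\theta\big\}.
\]
By \eqref{insample}, there is $c_1>0$ such that $|\E_\Theta T-\E_0T|\ge2c_1t$ on
\[
\mathcal S=\{\Theta:(\Lambda,\Psi)\in G,\ t^2>M_n\rho\}.
\]
Let $C_3$ be a constant exceeding twice the true marginal second moment of the outcome. Let $\tau$ reject if
\[
|T-\E_0T|>c_1\sqrt{M_n\rho}\qquad\text{or}\qquad|y|^2>C_3n .
\]
Under the truth, $T$ has conditional variance $O(1/n)$ and the outcome has bounded marginal fourth moment. Chebyshev's inequality shows that $\tau=0$ whp.

Now let $\Theta\in\mathcal S$. If $\sigma^2>2C_3$, condition on the factors. The probability of acceptance is then at most $\Pr(\chi^2_n\le n/2)\le e^{-cn}$. If $\sigma^2\le2C_3$, acceptance implies $|T-\E_\Theta T|\ge c_1t$. With independent standard normal vectors $z_i$, write
\[
y_i-\E_\Theta y_i=\big\{\epsilon_{y,i}+\nabla g_{\tilde\gamma}(v_i+\delta X_i)^T\tilde V^{1/2}z_i\big\}+\big\{z_i^T\tilde V^{1/2}\tilde\Omega\tilde V^{1/2}z_i-\tr(\tilde\Omega\tilde V)\big\}.
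\]
By \eqref{insample}, the first terms contribute to $T$ a centered Gaussian vector with covariance $O\{(1+t)^2/n\}$. The second terms are independent, centered and sub-exponential with norm $O(1+t)$. Gaussian tails and Bernstein's inequality bound the acceptance probability by $C\exp\{-cnt^2/(1+t)^2\}$. Thus
\[
\sup_{\mathcal S}\E_\Theta(1-\tau\mid X)\le Ce^{-cnM_n\rho}.
\]
Lemma \ref{basic}(b) and \eqref{Zy} now give $\Pi(\mathcal S\mid X,y)\to0$ in probability.

\emph{Step 3: the induced coefficients.} On $G$,
\[
\alpha=\tr(\tilde\Omega\tilde V),\qquad\beta_X=(A_0+\delta)^T\tilde\omega,\qquad\Omega_X=(A_0+\delta)^T\tilde\Omega(A_0+\delta).
\]
If $t^2\le M_n\rho$, Lemma \ref{align}(a) and (b) give $\mathcal L\lesssim t^2+r\lesssim M_n\rho$. Since $M_n\to\infty$ is arbitrary, the proof is complete.
\end{proof}

\begin{proof}[Proof of Proposition \ref{lower}]
We use Assouad's lemma \citep[Chapter 2]{Tsy} in the following form. Suppose that laws are indexed by $\{-1,1\}^m$, that neighboring laws have divergence at most $1/2$, and that the squared distance between two targets is at least $v$ times the Hamming distance between their indices. Then the minimax squared error is at least $cmv$, for a universal $c>0$.

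Let $m=\lfloor p/(2k)\rfloor$, $t=1+\theta\le3m$ and $\zeta^2=\min\{1,m/(4nt)\}$. For $z\in\{-1,1\}^m$, define the unit vector
\[
u_z=\frac{(1+\zeta z_1,1-\zeta z_1,\dots,1+\zeta z_m,1-\zeta z_m,0,\dots,0)^T}{\sqrt{2m(1+\zeta^2)}}\in\mathbb R^p .
\]
Let the first column of $\Lambda$ be $\sqrt t\,u_z$. Let the others have length $\sqrt t$ and be constant on further disjoint blocks of $2m$ coordinates, and zero elsewhere. Take $\Psi=I$, $\sigma^2=1$, $\omega=(1,0,\dots,0)^T$ and $\Omega=\omega\omega^T$. All loadings are at most $\sqrt3$ and $\Lambda^T\Lambda=tI$, so these parameters lie in $\mathcal C_k(\theta)$. Their induced coefficients are
\[
\beta_X=\frac{\sqrt t}{1+t}\,u_z,\qquad\Omega_X=\frac{t}{(1+t)^2}\,u_zu_z^T .
\]
If $z,z'$ differ in $d$ places, then $2\zeta^2d/m\le|u_z-u_{z'}|^2\le4\zeta^2d/m$. Since $u_z^Tu_{z'}\ge0$, also $\|u_zu_z^T-u_{z'}u_{z'}^T\|_F\ge|u_z-u_{z'}|$. By \eqref{kl}, neighboring laws of the whole sample have divergence at most $2nt\zeta^2/m\le1/2$. Both normalized risks are therefore at least $c\zeta^2$.
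\end{proof}

\begin{proof}[Proof of Proposition \ref{adapt}]
The marginal likelihood ratio of each model has mean one, and that of model $k_0$ satisfies \eqref{evid}. For $b$ large, the posterior probability of $k>k_0$ therefore tends to zero. We may thus condition the prior on $k\le k_0$, and pad the parameters and factors of smaller models with zeros.

This mixture gives weight at least $e^{-CpL}$ to the $k_0$-factor prior, and it satisfies the same tail bounds. These are the only properties of the prior used for Lemma \ref{hell}, \eqref{rankB} and \eqref{rankC}. Lemma \ref{hell} settles case (A). In cases (B) and (C), \eqref{rankB} and \eqref{rankC} respectively force $\Lambda$ or $H$ to have rank $k_0$. Hence $\Pi(k<k_0\mid X)\le e^{-pL}$ whp.

The constant $Z_y$ for the mixture is then at least half that for model $k_0$, so it satisfies \eqref{Zy} with $\rho=r$. Since $nr=o(pL)$, Lemma \ref{basic}(b) gives $\Pi(k=k_0\mid X,y)\to1$ in probability. Now apply Proposition \ref{main}(i).
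\end{proof}

\begin{proof}[Proof of Proposition \ref{fail}]
We are in case (C). When $k=1$ and $\min_j\psi_j\gtrsim1$,
\begin{equation}\label{Aone}
|A|^2\lesssim(1+\Lambda^T\Psi^{-1}\Lambda)^{-1}.
\end{equation}
Repeat Step 1 of the proof of Proposition \ref{main}, conditioning instead on $|\gamma|\le1/p$ and $|\sigma^2-\sigma_0^2|\le1/n$. This event has prior probability at least $e^{-CL}$. By \eqref{Aone}, the fitted conditional mean of $g_\gamma(\eta_i)^2$ is at most $Cp^{-2}(1+|X_i|^4)$, so the average divergence per observation is $O(1)$. Hence $(-\log Z_y)_+=O_P(n)$.

By Lemma \ref{basic}(b), an event is therefore negligible under the full posterior if its $\mu$-probability is whp at most $e^{-b_n}$, where $b_n/n\to\infty$. This remains true when $H$ is included among the parameters, because $Z_y$ is unchanged. In particular, the Gaussian prior forces
\begin{equation}\label{Om}
|\Omega|\le M_n\sqrt n
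\end{equation}
with posterior probability tending to one, for every $M_n\to\infty$.

Next we bound the residual variances. By the preceding remark, \eqref{aug} and hence \eqref{dj} hold under the full posterior. The full conditional of $\psi_j$ does not involve $y$, so again $\min_j\psi_j\ge1/(8B)$. Given $H$, $X$ and $y$, the posterior of $(\lambda_j,\psi_j)$ is proportional to its prior times the $N(H\lambda_j,\psi_jI)$ density at $X^{(j)}$. Restricting to $|\lambda_j|\le1/N$ and $\psi_j\in[1,2]$ shows that its normalizing constant is at least $e^{-Cn}$ when $|H|\le N$ and \eqref{event} holds. The region $\psi_j>t$ contributes at most $(2\pi t)^{-n/2}$. A union bound gives $\max_j\psi_j\le C$ with posterior probability tending to one.

It remains to show that the loadings are inflated. By \eqref{dl} and the standard asymptotics of $\mathcal K$, the ratio $2f(2x)/f(x)$ tends to $2^{\min(a,1)}>1$ as $x\to0$, and its logarithm is $O(\sqrt{|x|})$ as $|x|\to\infty$. By continuity there are $c_2,C_4>0$ such that
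\[
\log\{2f(2x)/f(x)\}\ge2c_2-C_4\sqrt{|x|}\qquad(x\ne0).
\]
Replacing $\Lambda$ by $2\Lambda$ increases $\Sigma$ and multiplies its determinant by at most $4$. It therefore multiplies the likelihood of $X$ by at least $2^{-n}$. For $\mathcal S=\{\Lambda:\sum_j\sqrt{|\lambda_j|}\le c_2p/C_4\}$, a change of variables gives
\[
1\ge\Pi(\Lambda\in2\mathcal S\mid X)\ge2^{-n}e^{c_2p}\,\Pi(\Lambda\in\mathcal S\mid X).
\]
Since $p/n\to\infty$, the set $\mathcal S$ is negligible under the full posterior. Outside it, Jensen's inequality gives $|\Lambda|^2\gtrsim p$. Combining this with \eqref{Aone}, \eqref{Om} and the bounds on the $\psi_j$, we obtain
\[
\|\Omega_X\|_F=|\Omega|\,|A|^2\lesssim M_n\sqrt n/p .
\]
On the other hand, $\|\Omega_{X,0}\|_F=|\Omega_0|\,|A_0|^2\asymp1/\theta$. The result follows on choosing $M_n\to\infty$ with $M_n\theta\sqrt n/p\to0$.
\end{proof}

\end{document}
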